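# Identifiability of evolving gene variants and fitness from short sequencing reads at a near-minimal number of timepoints

Claude

*Autonomous unpublished manuscript*

Table 1

Notes

1. Theoretical results
2. Utility of a bound on the number of genotypes
3. Practical usage guidelines
4. Comparisons to related approaches

References

## Table 1

Identifiability guarantees for a population under natural selection observed through lossy measurements

| | Genotypes | Genotype list | Initial frequencies | Timepoints $T$ | Solutions |
|---|---|---|---|---|---|
| Lemma 5 of [1] | 3 | Known | Known | 2 further | One |
| Theorem 1(a)* | Any $G\ge2$ | Known | Unknown | $T<\kappa$ | A continuum |
| Theorem 1(b)* | Any $G\ge2$ | Unknown† | Unknown | $T\ge\kappa$ | Finitely many |
| Theorem 1(c)* | Any $G\ge2$ | Unknown† | Unknown | $T\ge2\lceil\kappa/2\rceil+1$ | One |

\* For every genotype list, every sampling schedule, and almost all frequencies and fitness values. The threshold $\kappa\le(2G-2)/\log_2G$ is given by equation (2).

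† Solutions are counted among all populations with at most $G$ genotypes.

## Note 1 | Theoretical results

This note determines, to within two, how many timepoints are needed to recover full-length genotypes, frequencies and fitness from short reads.

Shen, Zhao and Liu [1] suggested that the dynamics of natural selection may restore the information lost in short-read measurements. Their lemma 5 treats three known genotypes with known initial frequencies, and they asked for an extension to more genotypes and unknown frequencies. Theorem 1 gives this extension for every list of genotypes and almost all parameter values. It recovers the list as well, and it comes with a nearly matching lower bound.

Lemmas 1 and 2 compute the rank of the linearized problem, which gives the exact threshold for finitely many solutions. Lemmas 3, 4 and 5 reduce global uniqueness to a certificate built from second derivatives. Lemma 6 constructs the certificate by induction on the timepoints, and lemma 7 handles the cases outside that induction.

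### Definitions and setup

A *population* consists of a matrix $\boldsymbol B\in\{0,1\}^{M\times G}$ with distinct columns (the genotypes), a positive frequency vector $\boldsymbol x_0$, and a positive fitness vector $\boldsymbol w$. We identify populations that differ only in the order of the genotypes or the scale of $\boldsymbol w$. The selection recurrence $\boldsymbol x_{t+1}=(\boldsymbol w\odot\boldsymbol x_t)/(\boldsymbol w^\top\boldsymbol x_t)$ and the measurement process give

$$x_t[g]=\frac{x_0[g]\,w[g]^t}{\sum_jx_0[j]\,w[j]^t},\qquad \boldsymbol y_t=\boldsymbol B\boldsymbol x_t. \tag{1}$$

A *schedule* is any set of $T\ge2$ real times. The true population has $G\ge2$ genotypes. A *solution* is a population with at most $G$ genotypes, not necessarily the true ones, that gives the same $\boldsymbol y_t$ on the schedule.

**The threshold.** A *binary vector* is an element of $\{1\}\times\{0,1\}^M$. Let $b_g$ be column $g$ of $\boldsymbol B$ with a 1 prepended. For $S\subseteq E=\{1,\dots,G\}$, put $V_S=\operatorname{span}\{b_g:g\in S\}$ and $r(S)=\dim V_S$. Write $V=V_E$ and $r=r(E)$, and define

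$$\kappa=\max\left\{\frac{2G-2}{r-1},\ \max_{S\ne\emptyset}\frac{2|S|}{r(S)}\right\}. \tag{2}$$

A set of binary vectors of rank $\rho+1$ has at most $2^\rho$ members. Indeed, a vector in its span is determined by the first coordinate and $\rho$ suitable others.

**Linearization.** Let $\mathbb R^T$ be the space of functions on the schedule, and let $\mathrm{Aff}=\operatorname{span}\{1,t\}$. The matrices $z_{gt}=f_g(t)+c_t$, with $f_g\in\mathrm{Aff}$ and $c\in\mathbb R^T$, form a space $\mathcal L$ of dimension $2G+T-2$. The equation $e^{z_{gt}}=n_tx_t[g]$ identifies $z\in\mathcal L$ with a population on $\boldsymbol B$ together with arbitrary positive totals $n_t$. Define

$$\Phi(z)=\sum_ge^{z_g}\otimes b_g\in\mathbb R^T\otimes V,$$

where $z_g$ is row $g$ and the exponential is entrywise. Then $\Phi(z)_t=n_t(1,\boldsymbol y_t)$. Solutions with genotype list $\boldsymbol B'$ therefore correspond to points $z'$ with $\Phi'(z')=\Phi(z)$. Primes on $\Phi$, $z$ and $b$ always refer to the second list.

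Changing the totals only rescales the time slices of $\Phi$. We may therefore take $e^{z_{gt}}=a_ge^{s_gt}$, with $a\propto\boldsymbol x_0$ and $s=\log\boldsymbol w$. For **all** $(a,s)\in\mathbb R^{2G}$, including those with zero entries in $a$, put

$$u_t=\sum_ga_ge^{s_gt}b_g,\qquad J(f,c)_t=\sum_ge^{s_gt}f_g(t)b_g+c_tu_t, \tag{3}$$

where $(f,c)\in\mathrm{Aff}^E\times\mathbb R^T$. The kernel of $J$ contains the two-dimensional space given by $c\in\mathrm{Aff}$ and $f_g=-a_gc$. We call $(a,s)$ *regular* if this is the whole kernel. For $a>0$, the maps $J$ and $d\Phi$ have the same image, and $\dim\ker J=2+\dim\ker d\Phi$.

**Stresses.** A *stress* is a tuple $\lambda=(\lambda_t)$ of linear forms on $V$ that annihilates the image of $J$. Its *matrix* is $m_{gt}=e^{s_gt}\lambda_t(b_g)$, and its defining equations are

$$\sum_tm_{gt}=\sum_tt\,m_{gt}=0\quad(g\in E),\qquad \lambda_t(u_t)=0\quad(\text{all }t). \tag{4}$$

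We omit $\lambda_t(u_t)=0$ at the first two times. These two equations follow from the rest, because $\lambda_t(u_t)=\sum_ga_gm_{gt}$ is orthogonal to $\mathrm{Aff}$. The remaining $2G+T-2$ equations are independent exactly when $(a,s)$ is regular.

Put $q_g=\sum_tt^2m_{gt}$. The *reduced matrix* of a stress is $m$ with its last two columns deleted. It has the same column space as $m$, and it is injective exactly when $\ker m=\mathrm{Aff}$.

Three matrices of the same shape are *separating* if each is injective and the intersection of their three column spaces is zero. This condition is Zariski open and is unchanged by common nonzero row and column scalings. It holds whenever it holds for a common subset of the rows. It holds for block triangular matrices whenever it holds for both triples of diagonal blocks.

**Genericity.** "Almost every" refers to Lebesgue measure. A nonzero analytic function on a connected open set vanishes only on a null set. Hence a rank attained by an analytic matrix at one parameter value is attained or exceeded almost everywhere.

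### Theoretical properties

In lemmas 1 and 2, the $b_g$ may be any nonzero vectors spanning a real vector space $V$, with repetitions allowed.

**Lemma 1 (Generic fitness values create no avoidable linear relations)** *Fix a subspace $Q\subseteq\mathbb R^T\otimes V$ and $d\in\{1,2\}$. For almost every $s$, the space of linear relations modulo $Q$ among the vectors $t^je^{s_gt}\otimes b_g$, for $g\in E$ and $0\le j<d$, has dimension*

$$\max_{S\subseteq E}\left(d|S|-\dim\frac{Q+\mathbb R^T\otimes V_S}{Q}\right). \tag{5}$$

*Remarks.* The argument is in the spirit of Lovász's rank formula for generic points on flats [2], and of the use of Wronskians in interpolation [3].

*Proof.* Each $S$ gives a lower bound by counting dimensions. For the upper bound, let $\rho(S)$ be the rank modulo $Q$ of the vectors belonging to $S$. Choose $s$ at which every $\rho(S)$ is maximal. Choose an inclusion-minimal $S$ with $d|S|-\rho(S)=d|E|-\rho(E)$. Then $\rho(S)-\rho(S\setminus g)<d$ for all $g\in S$.

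Fix $g\in S$. Let $\mathcal P$ be the space of functions $p(\theta)=\sum_t\lambda_t(b_g)e^{\theta t}$, where $\lambda$ annihilates $Q$ and the vectors belonging to $S\setminus g$. This space does not depend on $s_g$. The difference $\rho(S)-\rho(S\setminus g)$ is the rank of

$$\mathcal P\to\mathbb R^d,\qquad p\mapsto\big(p^{(j)}(s_g)\big)_{j<d}.$$

Independent analytic functions have a nonzero Wronskian, so maximality makes this rank equal to $\min(d,\dim\mathcal P)$. Since the rank is less than $d$, the map is injective.

Thus, if $\lambda$ annihilates $Q$ and all vectors belonging to $S$, then $\lambda_t(b_g)=0$ for all $t$ and all $g\in S$. These vectors therefore span $\mathbb R^T\otimes V_S$ modulo $Q$, which gives equality in (5). ∎

**Lemma 2 (The linearized problem is decided by counting)** *Put $\sigma(S)=Tr(S)-2|S|$ and $\delta=-\min_{S\subseteq E}\sigma(S)\ge0$. Fix a subspace $C$ with $\mathrm{Aff}\subseteq C\subseteq\mathbb R^T$. For almost every $(a,s)$, the kernel of $J$ on $\mathrm{Aff}^E\times C$ has dimension*

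$$\max\{2+\delta,\ \dim C-\sigma(E)\}. \tag{6}$$

*Remarks.* We need $C=\mathbb R^T$, and general $C$ serves the induction. For a genotype list, (6) says that regular points exist if and only if $T\ge\kappa$.

*Proof.* By lemma 1, the kernel elements with $c=0$ generically form a space of dimension $\delta$. Adding the two trivial directions gives the lower bound $2+\delta$. Comparing the dimensions of source and target gives the lower bound $\dim C-\sigma(E)$.

For the upper bound, one parameter value suffices. We use induction on $|E|$. Let $F$ minimize $\sigma$ among nonempty subsets of $E$.

*Case 1: $F=E$ and $\sigma(E)\le0$.* Here $\delta=-\sigma(E)$, so $J(\cdot,0)$ is generically surjective by lemma 1. The kernel has dimension $\dim C-\sigma(E)$.

*Case 2: $F=E$ and $\sigma(E)>0$.* Choose $\mathrm{Aff}\subseteq C'\subseteq C$ with $\dim C'=\min\{\dim C,\sigma(E)+2\}$. Fix $i\in E$, and set $a_i=1$, $s_i=0$, and $a_g=0$ for $g\ne i$. Then

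$$J(f,c)=\sum_{g\ne i}e^{s_gt}f_g\otimes b_g+(f_i+c)\otimes b_i.$$

Apply lemma 1 to $E\setminus i$ with $Q=C'\otimes b_i$. If $b_i\notin V_S$, the quotient in (5) has dimension $Tr(S)\ge2|S|$. If $b_i\in V_S$, it has dimension

$$Tr(S)-\dim C'=\sigma(S\cup i)+2|S|+2-\dim C'\ge2|S|.$$

So for generic values of the other $s_g$, a kernel element with $c\in C'$ has $f_g=0$ for $g\ne i$ and $c=-f_i$. The kernel for $C'$ has dimension 2. The kernel for $C$ thus has dimension at most $2+\dim C-\dim C'$, which equals (6).

*Case 3: $F\ne E$.* Put $R=E\setminus F$. By minimality, no $b_g$ with $g\in R$ lies in $V_F$. The images of these vectors in $V/V_F$ have $\sigma$-function $S\mapsto\sigma(S\cup F)-\sigma(F)$, which is nonnegative.

Choose a splitting $V=V_F\oplus V/V_F$. Replace $a_g,f_g$ by $\varepsilon a_g,\varepsilon f_g$ for $g\in R$, and divide the second component of $J$ by $\varepsilon$. As $\varepsilon\to0$, the system tends to

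$$J_F(f_F,c)=0,\qquad J_R(f_R,c)=0, \tag{7}$$

where $J_R$ is formed in the quotient. Rank cannot increase in the limit, so it suffices to bound the dimension of the solution space of (7).

Let $\delta_F\le\delta$ be the value of $\delta$ for $F$, and fix generic parameters on $F$. By induction, the first system has a solution space of dimension $n_F=\max\{2+\delta_F,\dim C-\sigma(F)\}$. Its subspace with $c=0$ has dimension $\delta_F$. Its projection $C_1\subseteq C$ therefore has dimension $n_F-\delta_F$, and contains $\mathrm{Aff}$.

Now apply the induction hypothesis to $R$ and $C_1$. For generic parameters on $R$, the solution space of (7) has dimension

$$\delta_F+\max\{2,\ n_F-\delta_F-\sigma(E)+\sigma(F)\}.$$

This is at most (6), because $\sigma(F)\le\sigma(E)$. ∎

**Lemma 3 (Every solution moves analytically with the true population)** *Let $T\ge\kappa$. For almost every $z$, there are finitely many solutions, and each has exactly $G$ genotypes. For each solution $z'$, there is a local analytic diffeomorphism $\phi$ with $\phi(z)=z'$ and $\Phi'\circ\phi=\Phi$ near $z$.*

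*Remarks.* We use Sard's theorem and the following theorem of Khovanskii [4]. A system of $n$ equations in $n$ real unknowns, each a finite linear combination of exponentials of linear forms, has finitely many solutions with nonzero Jacobian.

*Proof.* There are finitely many lists $\boldsymbol B'$, so fix one. By lemma 2, there is a linear map $\pi$ to $\mathbb R^{2G+T-2}$ such that $\pi\Phi$ is a local diffeomorphism almost everywhere. Preimages of null sets under $\pi\Phi$ are then null.

If $\boldsymbol B'$ has fewer than $G$ columns, the image of $\pi\Phi'$ is null, and we discard its preimage. Otherwise, discard the critical points of $\pi\Phi$ and the preimage of the critical values of $\pi\Phi'$. For each remaining $z$, all roots of $\pi\Phi'(z')=\pi\Phi(z)$ have nonzero Jacobian, so there are finitely many.

Cover the noncritical sets by countably many open sets $U$ and $U'$ on which $\pi\Phi$ and $\pi\Phi'$ are diffeomorphisms onto their images. For each pair, put $\phi=(\pi\Phi'|_{U'})^{-1}\circ\pi\Phi|_U$. On each component of its domain, the analytic map $\Phi'\circ\phi-\Phi$ either vanishes identically or has a null zero set. Discarding these countably many null sets proves the claim. ∎

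**Lemma 4 (The span of the genotype contributions determines the population)** *Let $T\ge\kappa$ and $A=\operatorname{span}\{e^{z_g}\otimes b_g:g\in E\}$. For almost every $z$, a solution with $e^{z'_j}\otimes b'_j\in A$ for all $j$ is the true population.*

*Proof.* For a binary vector $b$, put $E_b=\{g:b_g\ne b\}$. Modulo $b$, a nonempty $S\subseteq E_b$ has rank at least $\max\{1,r(S)-1\}\ge r(S)/2$, while $|S|\le Tr(S)/2$. By lemma 1 with $d=1$, the vectors $e^{z_g}\otimes b_g$, $g\in E_b$, are generically independent modulo $\mathbb R^T\otimes b$. This holds for all binary $b$ simultaneously. Taking $b=b_1$ shows that all $G$ true terms are independent.

Taking $b=b'_j$ shows that $e^{z'_j}\otimes b'_j$ is a scalar multiple of a true term with the same genotype. Since $\Phi'(z')=\Phi(z)$, independence forces every true term to occur with multiplier 1. ∎

**Lemma 5 (Three stresses certify uniqueness)** *Let $T\ge3$. Call $(a,s)\in\mathbb R^{2G}$ certified if it is regular and has three stresses, each with all $q_g\ne0$, whose reduced matrices are separating. If one point is certified, then almost every point is certified, and almost every population is the only solution for its data.*

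*Remarks.* The use of stress matrices follows Connelly's method for global rigidity [5]. Comparing the Hessian kernels of two decompositions follows the contact-locus method for tensors [6,7].

*Proof.* Let $W(a,s)$ be the coefficient matrix of the $2G+T-2$ equations retained in (4). The analytic matrix

$$\det(WW^\top)I-W^\top\operatorname{adj}(WW^\top)W$$

is, at regular points, a nonzero multiple of the projection onto the stresses. Applying it to the three given stresses extends them analytically, up to scale. Certification then follows from the nonvanishing of finitely many nonzero analytic functions, so it holds almost everywhere.

Regularity gives $T\ge\kappa$. Take a certified point with $a>0$ at which lemmas 3 and 4 apply. Let $z'$ be a solution, and let $\lambda$ be one of the three stresses, with each $\lambda_t$ extended to $\mathbb R^{M+1}$. The Hessian of $\lambda\circ\Phi$ is

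$$H(h,\tilde h)=\sum_{g,t}a_gm_{gt}h_{gt}\tilde h_{gt},\qquad h,\tilde h\in\mathcal L.$$

Suppose that $h_{gt}=f_g(t)+c_t$ lies in its kernel.

- Test against the matrices with one row equal to 1 and the others zero. This gives $mc=0$, so $c$ is affine and we may write $h_{gt}=\alpha_g+\beta_gt$.
- Test against the matrices with one row equal to $t$ and the others zero. This gives $\beta_gq_g=0$, so $\beta=0$.
- Test against the matrices with one column equal to 1 and the others zero. This gives $(a\odot\alpha)^\top m=0$.

Conversely, these conditions put $h$ in the kernel. Let $\mathcal A\cong\mathbb R^G$ be the space of matrices whose rows are constant in time. We have shown that

$$\ker H=\{\alpha\in\mathcal A:(a\odot\alpha)^\top m=0\},\qquad\dim\ker H=G-T+2. \tag{8}$$

By lemma 3, $d\Phi$ and $d\Phi'$ have the same image. Thus $z'$ is a critical point of $\lambda\circ\Phi'$, and $d\phi$ maps $\ker H$ onto the kernel of its Hessian $H'$. The rows of $m'_{jt}=e^{z'_{jt}}\lambda_t(b'_j)$ are orthogonal to $\mathrm{Aff}$. Hence $\{\alpha'\in\mathcal A:\alpha'^\top m'=0\}$ is contained in $\ker H'$ and has dimension at least $G-T+2$. By (8), it equals $\ker H'$. In particular, $d\phi(\ker H)\subseteq\mathcal A$.

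The three column spaces have zero intersection, so the three kernels (8) span $\mathcal A$. Therefore $d\phi(\mathcal A)=\mathcal A$, and $d\Phi'(\mathcal A)=d\Phi(\mathcal A)=A$. Lemma 4 completes the proof. ∎

**Lemma 6 (Certificates can be built two timepoints at a time)** *Let $r\ge3$. Suppose that $E$ is partitioned into a basis $I_1$ and linearly independent sets $I_2,\dots,I_k$ with $3\le|I_j|\le r-1$ for $j\ge2$. Then every schedule with $T=2k+1$ has a certified point.*

*Remarks.* Each new block of genotypes is given frequency zero and very high fitness. This makes the reduced matrices block triangular in the limit.

*Proof.* We use induction on $k$.

For $k=1$, lemma 2 gives a regular point with $a>0$. The vector $\psi_t=\prod_{\tau\ne t}(t-\tau)^{-1}$ spans $\mathrm{Aff}^\perp\subset\mathbb R^3$ and has $\sum_tt^2\psi_t=1$. Since the $b_g$ form a basis, the stress matrices are exactly $\mu\psi^\top$ with $a^\top\mu=0$. This hyperplane has dimension at least 2. Any three of its vectors that have no zero entry and are not all proportional give a certificate.

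Let $k\ge2$ and $I=I_k$. Call $E\setminus I$ the old genotypes and the first $2k-1$ times the old times. Write the last four times as $t''<t'<\tau_1<\tau_2$.

*Step 1: old parameters.* The old genotypes span $V$. Their partition shows that their threshold (2) is at most $2k-2$. By induction and lemmas 2 and 5, we can choose old parameters that satisfy three conditions:

- they are certified on the old times;
- they remain regular when either $t'$ or $t''$ is removed;
- $u_t\notin V_I$ at all $2k+1$ times.

The last condition is generic because $V_I\ne V$.

Let $\Lambda$ be the old stress space. For $t\in\{t',t''\}$, the kernel of $\lambda\mapsto\lambda_t$ on $\Lambda$ is the stress space with time $t$ removed. By regularity it has codimension $r-1$. So $\lambda_t$ ranges over all forms vanishing on $u_t$. The vectors $u_t$ and $b_g$, $g\in I$, are independent, and hence

$$\lambda\mapsto(\lambda_t(b_g))_{g\in I}\ \text{ maps $\Lambda$ onto }\mathbb R^I,\qquad t\in\{t',t''\}. \tag{9}$$

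*Step 2: new parameters.* For $g\in I$, set $a_g=0$ and $s_g=L+\theta_g$. The $\theta_g$ will be fixed in step 3, and $L\to\infty$. The vectors $u_t$ are unchanged. Let $\ell_1,\ell_2$ be the affine functions with $\ell_j(\tau_j)=1$ and $\ell_j(\tau_{3-j})=0$. The two row equations (4) for $g\in I$ become

$$\lambda_{\tau_j}(b_g)+\sum_{t\text{ old}}\ell_j(t)e^{s_g(t-\tau_j)}\lambda_t(b_g)=0,\qquad j=1,2.$$

They tend to $\lambda_{\tau_j}(b_g)=0$. Together with $\lambda_{\tau_j}(u_{\tau_j})=0$, these are independent equations in the new unknowns alone. The other equations do not depend on $L$, and they restrict on the old unknowns to the old independent system.

The limiting system is therefore independent. So the point is regular for large $L$, and its stress space converges to the solution space of the limiting system. In particular, each $\lambda\in\Lambda$, extended by zero, is a limit of stresses $\lambda(L)$.

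The reduced matrix of $\lambda(L)$ has one column for each old time. Multiply each row $g\in I$ by $e^{-s_gt''}$ and column $t'$ by $e^{-L(t'-t'')}$. Group the columns as $\{t<t''\}$, $t''$, $t'$. The matrix tends to

$$\begin{pmatrix}\bar m(\lambda)&*&0\\[2pt]0&\big(\lambda_{t''}(b_g)\big)_{g\in I}&\big(\eta_g\lambda_{t'}(b_g)\big)_{g\in I}\end{pmatrix},\qquad\eta_g=e^{\theta_g(t'-t'')}, \tag{10}$$

where $\bar m(\lambda)$ is the old reduced matrix.

*Step 3: the lower block can be made separating.* Keep only three of its rows. The two corresponding maps $\Lambda\to\mathbb R^3$ in (9) are surjective, so both are invertible on some three-dimensional subspace of $\Lambda$. On this subspace the block is $(\xi,\eta N\xi)$, where $\xi\in\mathbb R^3$ is arbitrary, $N$ is a fixed invertible matrix, and $\eta$ is diagonal.

The homogeneous polynomial $\det(\mu I_3-\eta N)$, with $I_3$ the identity matrix, has degree at most one in each $\eta_g$. A repeated irreducible factor would therefore involve only $\mu$, and so would be $\mu$. This is impossible because $N$ is invertible. The discriminant in $\mu$ is thus a nonzero polynomial in $\eta$. Fix the $\theta_g$ so that $K=\eta N$ has distinct eigenvalues $\mu_1,\mu_2,\mu_3$.

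Suppose that $\det(v,\xi,K\xi)=0$ for all $\xi$. In a complex eigenbasis, this reads

$$v_1(\mu_3-\mu_2)\xi_2\xi_3+v_2(\mu_1-\mu_3)\xi_3\xi_1+v_3(\mu_2-\mu_1)\xi_1\xi_2\equiv0,$$

so $v=0$. The normals $\xi\times K\xi$ therefore span $\mathbb R^3$. Three values of $\xi$ with independent normals give separating blocks.

*Step 4: conclusion.* For old genotypes, $q_g(\lambda(L))\to q_g(\lambda)$. For $g\in I$, equations (4) let us replace $t^2$ by $(t-\tau_1)(t-\tau_2)$ in the definition of $q_g$. Hence

$$e^{-s_gt'}q_g(\lambda(L))\to(t'-\tau_1)(t'-\tau_2)\lambda_{t'}(b_g).$$

We need a triple in $\Lambda^3$ for which all these limits are nonzero and both diagonal blocks of (10) are separating. Each requirement defines a nonempty Zariski open subset of $\Lambda^3$, so such a triple exists. For large $L$, the corresponding stresses $\lambda(L)$ form a certificate. ∎

**Lemma 7 (Uniqueness by projecting out one genotype)** *Let $T\ge\max\{3,\kappa\}$. Suppose that, for every binary $b\in V$, every nonempty $S\subseteq E_b=\{g:b_g\ne b\}$ satisfies*

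$$2|S|-2\le T(\rho-1), \tag{11}$$

*where $\rho$ is the rank of $S$ in $V/\langle b\rangle$. Then almost every population is the only solution for its data.*

*Proof.* Condition (11) says that $\sigma(S)\ge T-2$ for nonempty $S$ in each projected configuration. By lemma 2, all these configurations are regular almost everywhere.

Suppose that $d\Phi(h)=v\otimes b\ne0$ with $b$ binary. Then $b\in V$. Reducing modulo $b$ and using regularity shows that the rows of $h$ indexed by $E_b$ vanish. Thus $b=b_g$ for some $g$. Row $h_g$ differs from a zero row by an affine function, so $v\in e^{z_g}\cdot\mathrm{Aff}$.

Let $z'$ be a solution. By lemma 3, both $e^{z'_j}\otimes b'_j$ and $te^{z'_j}\otimes b'_j$ lie in the image of $d\Phi$. Hence $b'_j=b_g$ for some $g$, and $e^{z'_j}=fe^{z_g}$ with both $f$ and $tf$ affine on the schedule. Since $T\ge3$, $f$ is constant. Lemma 4 applies. ∎

**Theorem 1 (Genotypes, frequencies and fitness are identifiable from a near-minimal number of timepoints)** *Fix any list of $G\ge2$ distinct genotypes and any schedule of $T\ge2$ times. For almost every $(\boldsymbol x_0,\boldsymbol w)$, the following hold.*

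*(a) Near the true population, the solutions with the true genotype list form a manifold of dimension*

$$D=\max\Big\{2G-2-T(r-1),\ \max_{S\subseteq E}\big(2|S|-Tr(S)\big)\Big\}.$$

*In particular, there is a continuum of solutions if $T<\kappa$.*

*(b) If $T\ge\kappa$, there are finitely many solutions.*

*(c) If $T\ge2\lceil\kappa/2\rceil+1$, and in particular if $T\ge\kappa+2$, the true population is the only solution.*

*(d) If $T\ge\kappa$, one additional timepoint makes the solution unique, provided that it avoids a finite set of times depending on the population.*

*Remarks.* Since $r(S)\ge1+\log_2|S|$, we have

$$\frac{2|S|}{r(S)}\le\frac{2G}{1+\log_2G}\le\frac{2G-2}{\log_2G}.$$

The first term of (2) obeys the same bound. Thus $T\ge(2G-2)/\log_2G+2$ suffices for every list. For the list of all $G=2^n$ genotypes on $n$ biallelic sites, measured site by site, $\kappa$ equals $(2G-2)/\log_2G$.

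The example of [1] has genotypes $10,01,11$ and $\kappa=2$, so part (c) asks for three timepoints. This cannot be lowered when the list is unknown. Any two points interior to both triangles $\{10,01,11\}$ and $\{00,10,11\}$ are explained by both lists.

*Proof.* By lemma 2, $\dim\ker d\Phi=D$ almost everywhere, and this is its minimum. The constant rank theorem gives (a). Lemma 3 gives (b).

For (c), put $k=\lceil\kappa/2\rceil$ and $\nu=G-r$. By ignoring extra timepoints, we may assume $T=2k+1$. Note that $|S|-r(S)\le\nu$ for every $S$.

*Case 1: $r=2$.* Then $G=2$, and $V$ contains only two binary vectors. Condition (11) holds with $|S|=\rho=1$, so lemma 7 applies.

*Case 2: $r\ge3$ and $\nu\ge3(k-1)$.* The Rado–Horn theorem [8] states that a finite family of vectors with $|S|\le k\,r(S)$ for all $S$ can be partitioned into $k$ independent sets. Take such a partition, and move elements into the first set until it is a basis.

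If two of the other sets differ in size by at least two, some element of the larger can be moved to the smaller while keeping it independent. We may therefore assume that their sizes differ by at most one. Their total size is $\nu$, and (2) gives $\nu\le(k-1)(r-1)$. Each thus has between 3 and $r-1$ elements. Lemmas 6 and 5 apply.

*Case 3: $r\ge3$ and $\nu<3(k-1)$.* Here $k\ge2$. Since $\kappa>2(k-1)$, some set $S$, of rank $n+1$ say, satisfies

$$(k-1)n+2\le|S|\le2^n.$$

If $k\ge4$, this forces $n\ge4$. Then $\nu\ge(k-2)n+1\ge4k-7\ge3(k-1)$, a contradiction. So either $T=5$ and $\nu\le2$, or $T=7$ and $\nu\le5$.

In the notation of lemma 7, the vectors of $S$ together with $b$ have rank $\rho+1$. Therefore

$$2|S|-2\le\min\{2^{\rho+1}-4,\ 2\rho+2\nu\}.$$

For $T=5$, the first bound gives (11) when $\rho\le2$ and the second when $\rho\ge3$. For $T=7$, the first gives it when $\rho\le3$ and the second when $\rho\ge4$. Lemma 7 applies, and (c) is proved.

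For (d), apply (c) to one sufficiently long schedule. It follows that each of the finitely many false solutions in (b) differs from the truth at some time. After clearing denominators in (1), some coordinate of the difference is a nonzero exponential sum in $t$. Such a sum has finitely many real zeros. ∎

## Note 2 | Utility of a bound on the number of genotypes

Theorem 1 compares the truth with populations that are no larger. Some restriction of this kind is necessary. A double mutant $11$ replacing the wild type $00$ gives the same measurements as two single mutations that sweep independently at the same rate. The next result gives the exact size at which such permanent ambiguities can begin, under an explicit condition on fitness.

**Theorem 2 (A permanently indistinguishable population has at least $G^2$ genotypes)** *Suppose that the numbers $\log(w[g]/w[1])$, $g\ge2$, are linearly independent over $\mathbb Q$, and let $\boldsymbol x_0>0$ be arbitrary. If a different population with $G'$ genotypes gives the same measurements at $GG'$ times, then $G'\ge G^2$, and two of its genotypes have equal fitness. For every $G\ge2$, there is a list for which $G'=G^2$ occurs.*

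*Remarks.* Treating exponential sums as Laurent polynomials goes back to Ritt [9]. We use the classical fact that Newton polytopes add under multiplication.

*Proof.* Let $U(t)=\sum_ga_ge^{s_gt}b_g$, with first coordinate $Z$. Define $U'$ and $Z'$ likewise. Each coordinate of $ZU'-Z'U$ has at most $GG'$ exponential terms. A nonzero sum of $n$ real exponentials has at most $n-1$ real zeros, so $ZU'=Z'U$ identically.

The exponents generate a free abelian group of finite rank, so we may regard these sums as Laurent polynomials. The true exponents become the vertices $\omega_g$ of a simplex $\Delta$.

Choose a coordinate $N$ of $U$ that involves some genotypes but not all. The Newton polytopes of $N$ and $Z-N$ are disjoint faces of $\Delta$. Their only common Minkowski summands are points, so $N$ and $Z$ are coprime. Thus $Z$ divides $Z'$, and $U'=RU$ for a Laurent polynomial $R$. Let $P$ be the Newton polytope of $R$.

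Each vertex of $\Delta+P$ is uniquely the sum of some $\omega_g$ and a vertex of $P$. The coefficient of $U'$ there is a nonzero multiple of $b_g$. It is also a positive combination of the second population's genotypes with that fitness. Since $b_g$ is a vertex of the cube, this combination consists of $b_g$ alone.

A genotype has only one fitness, so $\Delta+P$ has at most $G$ vertices. Its normal fan refines that of $\Delta$, and therefore equals it. As $\Delta$ is a simplex, $P$ is a translate of $\mu\Delta$ for some $\mu\ge0$. If $\mu=0$, the two populations coincide.

So $\mu>0$. Let $\pi_j$ be the vertex of $P$ corresponding to $\omega_j$. For $g<j$, the point $\omega_g+\pi_j$ is interior to the corresponding edge of $\Delta+P$. The coefficient of $U'$ there is a combination of $b_g$ and $b_j$ with nonzero $b_g$-component. The genotypes $b_g$ and $b_j$ are already used at vertices, and their span contains no third binary vector. At least two further genotypes therefore share this fitness. Summing over edges gives $G'\ge G+2\binom G2=G^2$.

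For sharpness, take $2G$ sites $(g,i)$ with $i\in\{1,2\}$, and let genotype $g$ be mutated at $(g,1)$ and $(g,2)$. In the second population, give this genotype frequency $x_t[g]^2$ and fitness $w[g]^2$. For each $g<j$ and each $i$, add the genotype mutated at $(g,i)$ and $(j,i)$, with frequency $x_t[g]x_t[j]$ and fitness $w[g]w[j]$. These $G^2$ frequencies sum to 1 and follow (1). Site $(g,i)$ has frequency $x_t[g]\sum_jx_t[j]=x_t[g]$, as required. ∎

## Note 3 | Practical usage guidelines

### Number of timepoints

The first term of (2) compares the $2G-2$ unknowns with the $r-1$ independent measurements at each timepoint. The second detects groups of genotypes that are crowded into few dimensions. Theorem 1 shows that these are the only obstructions to generic local identifiability, whatever the spacing of the timepoints.

For example, the 16 genotypes on four biallelic sites, measured without linkage, have $\kappa=7.5$. For almost all parameters, seven timepoints leave a continuum of solutions, eight leave finitely many, and nine leave one.

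### Scope of the guarantee

The results concern exact measurements over a window in which fitness is constant and no genotype enters or leaves. They give neither a noise bound nor an efficient algorithm.

Theorem 1 must exclude some parameters. If $G>r$ and all fitness values are equal, no schedule determines the frequencies. We also do not determine, for each list and schedule, where uniqueness first holds between $\lceil\kappa\rceil$ and $2\lceil\kappa/2\rceil+1$. These two numbers differ by one or two.

## Note 4 | Comparisons to related approaches

### Comparison to the analysis of Evoracle

The closest earlier result is lemma 5 of Shen, Zhao and Liu [1], and the model and the question are theirs. In their example the three vectors $b_g$ are independent. Once the list is known, each $\boldsymbol y_t$ therefore determines $\boldsymbol x_t$. Theorem 1 also covers $G>r$, where no single measurement determines the frequencies, and it allows $G$ to be as large as $2^{r-1}$. We know of no earlier sharp count of timepoints in this regime.

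### Comparison to mixture models without selection dynamics

Uniqueness theorems for binary matrix factorization [10] and finite-alphabet source separation [11], and the related haplotype method [12], rest on conditions that make the components affinely independent. In the perfect phylogeny mixture model, the genotype matrix is likewise invertible. Recent work bounds the number of compatible trees in that model under temporal constraints [13]. Theorem 1 assumes the selection dynamics (1) and imposes no independence or tree condition on the genotypes.

### Comparison to general identifiability results

Sontag [14] showed that $2p+1$ generic experiments distinguish whatever is distinguishable in an analytic model with $p$ parameters. Here that gives $4G-3$ generic timepoints, without deciding whether the population is identifiable. For almost every population, theorem 1 proves identifiability with $O(G/\log G)$ timepoints on every schedule.

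Uniqueness is also known for exponential sources with a generic mixing matrix [15], and for unknown sensor gains given infinitely many snapshots [16]. In (1), the mixing matrix is an arbitrary fixed binary matrix, and the unknown normalizers act as gains.

The links between identifiability, matroid union and rigidity are developed in [17,18]. The general methods of [2,3,5–7] are credited where they are used. The contributions here are the rank formula with unknown normalizers (lemma 2), the certificate for this model and its construction (lemmas 5 and 6), and the two theorems.
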